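# Riemannian Diffusion Adaptation Without Confinement: Error Floors and Linear Slowdown for PCA over Ring Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which guarantees for Riemannian diffusion adaptation survive when the iterates are not assumed to stay in a small convex set. We consider single-sample principal component analysis (PCA) and robust PCA on any Grassmann manifold, with $K$ agents drawing independent samples from one elliptical distribution. Errors are long-run time averages on a fixed network, as the step size $\mu$ tends to zero. On trees, two gradient moments give a Fréchet variance of $O(\mu^2)$, as in the confined theory. One extra link can change this order. For Student data, on a large odd ring with Metropolis weights, the variance is $\Theta(\mu)$ and the squared gradient norm is $\Omega(K\mu)$. The network is then worse than an isolated agent by a factor at least proportional to $K$. On a large even ring whose weights alternate with ratio above two, both errors stay above a constant independent of $\mu$. These lower bounds hold from every initialization and allow any prescribed finite number of noise moments. Along a sequence of step sizes, the constant floor also occurs for suitable unbounded noise with arbitrarily light tails.

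## I. Introduction

This work considers $K$ networked agents that minimize a common cost over a Riemannian manifold $\mathcal M$,

$$\min_{w\in\mathcal M}\ J(w)=\mathbb E\,Q(w;x),\tag{1}$$

each using its own stream of samples. Riemannian diffusion adaptation alternates a stochastic gradient step of size $\mu$ with a step toward the neighbors. Wang, Borsoi, Richard and Sayed [1] analyzed it for geodesically non-convex costs and applied it to robust PCA on the Grassmann manifold. They proved agreement up to a Fréchet variance of $O(\mu^2)$, and stationarity up to a residual that does not vanish with $\mu$. Their noise needs only two moments, but their iterates are assumed to stay forever in a small geodesically convex set. We call this assumption *confinement*.

Confinement is hard to reconcile with outliers. Since outliers large enough to break it become rare as $\mu\to0$, one might expect them to contribute only higher-order terms. We show that this is false. A rare outlier can wind a ring of agents around a closed geodesic, where the combination step holds it until another rare event releases it. The steady-state error is then governed by a ratio of two small probabilities, and this ratio need not be small.

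### A. Related work

Intrinsic consensus was studied in [3], and the algorithm considered here was introduced in [2]. Later analyses also work in a convex domain [4], [5], and the recent gradient-tracking method of [7] assumes confinement explicitly. Nguyen and Uribe [6] remove the residual of [1] using diminishing step sizes and exact Fréchet means, on a convex domain and with bounded stochastic gradients. For Euclidean strongly convex problems, cooperation among $K$ identical agents divides the first-order steady-state error by $K$ [8].

Stable *twisted states*, in which a ring winds around the state space, are well known on the circle [9] and on multiply connected manifolds [10]. Transitions between them under Gaussian noise are studied for the Kuramoto model in [11], [12]. In that setting they have exponentially small stationary weight. Heavy-tailed noise, in contrast, can keep suboptimal wells of a cost populated [13]. We borrow from [13], [14] the idea of separating large jumps from small noise and counting the jumps needed to leave a trap. Here the traps are created by cooperation, and their weight is set by the geometry of the cut locus. We know of no earlier lower bounds of this kind for decentralized Riemannian optimization. Table I summarizes the constant step-size results.

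**Table I. Steady-state errors per agent.**

| | Network | Conditions | Fréchet variance | Squared gradient |
|---|---|---|---|---|
| [1] | connected | confinement | $O(\mu^2)$ | $O(1)$ |
| Theorem 1 | no links | two moments | – | $O(\mu)$ |
| Theorem 1 | tree | two moments | $O(\mu^2)$ | $O(\mu)$ |
| Theorem 1 | connected | bounded data, common start | $O(\mu^2)$ | $O(\mu)$ |
| **Theorem 2** | large alternating ring | polynomial tails | $\Theta(1)$ | $\Theta(1)$ |
| **Theorem 3** | large odd uniform ring | polynomial tails | $\Theta(\mu)$ and $\Omega(K\mu)$ | $\Omega(K\mu)$ |

### B. Contributions

Our results concern PCA and the robust PCA loss of [1], with elliptical data. They do not contradict [1], but show how far its theorems can be extended beyond confinement. First, the order $\mu^2$ survives on trees, and for bounded data from a common start (Theorem 1). Second, on large alternating rings with polynomial tails, a non-vanishing residual is really present and agreement itself fails (Theorem 2). No tail bound that allows unbounded data excludes this floor (Corollary 1). Third, on large odd Metropolis rings with polynomial tails, the exact order of disagreement is $\mu$, and cooperation produces a linear slowdown (Theorem 3).

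Section II collects the geometric tools, and Section III states the model. Section IV studies agreement and its obstructions, and Section V derives the steady-state bounds. Section VI gives examples, and Section VII concludes.

## II. Background

Let $\mathcal M$ be the Grassmann manifold of $p$-dimensional subspaces of $\mathbb R^n$, with $1\le p<n$. The following facts are standard [15], [16]. A point is represented by an orthonormal frame $U\in\mathbb R^{n\times p}$. Tangent vectors satisfy $U^T\xi=0$ and carry the Frobenius norm. The distance $d$ is the Euclidean norm of the vector of principal angles. For a thin singular value decomposition $\xi=X\Theta V^T$, the geodesic $\exp_U(s\xi)$ is spanned by

$$Y(s)=[UV\cos(s\Theta)+X\sin(s\Theta)]V^T,\qquad Y(s)^TY(s')=V\cos((s-s')\Theta)V^T.\tag{2}$$

It is minimizing on $[0,1]$ exactly when all singular values $\theta_i$ are at most $\pi/2$. They are then the principal angles between its endpoints. When these are below $\pi/2$, the minimizing geodesic is unique and depends smoothly on the endpoints. We write $\log$ for its initial velocity.

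The sectional curvature is nonnegative. Toponogov's theorem [17, Ch. 2] therefore gives

$$d(\exp_w\xi,\exp_w\xi')\le\|\xi-\xi'\|\tag{3}$$

whenever $s\mapsto\exp_w(s\xi')$ is minimizing on $[0,1]$.

The geodesic (2) closes at $s=1$ exactly when $\theta_i=n_i\pi$ with integers $n_i$. A nonconstant closed geodesic thus has length $\pi$ or at least $\sqrt2\pi$. We call those of length $\pi$ *circles*. They have the form

$$\gamma(s)=\operatorname{span}U(s),\qquad U(s)=U+[(\cos s-1)u+\sin s\,u']\bar u^T,\tag{4}$$

where $\bar u\in\mathbb R^p$ and $u'\perp U$ are unit vectors and $u=U\bar u$. Every rank-one tangent vector $s\,u'\bar u^T$ generates a circle. The minimizing geodesics between two points of a circle are its shortest arcs. In particular, $\gamma(0)$ is joined to its *antipode* $\gamma(\pi/2)$ by the two halves of the circle.

The frames (2) transport orientations along geodesics. Let $Y,Y'$ be bases of two subspaces. By (2), the minimizing geodesic carries the orientation of $Y$ to that of $Y'$ if $\det(Y^TY')>0$, and to the opposite one if $\det(Y^TY')<0$. The two halves of a circle carry $U$ to opposite orientations of the antipode.

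A point near $U$ can be written as $\operatorname{span}(U+Z)$ with $U^TZ=0$. The matrix determinant lemma gives

$$\det[(U+Z)^TU(s)]=\cos s+b\sin s,\qquad b=u'^TZ\bar u,\tag{5}$$

and $|b|$ is at most the tangent of the distance from that point to $U$. Since transport is continuous in the geodesic, we obtain the following rule.

**Orientation rule.** Let two points tend to $\gamma(0)$ while $\gamma(s)$ tends to the antipode, and join both to $\gamma(s)$ by minimizing geodesics. Any limits of these geodesics are the same half of the circle if the two determinants (5) have the same sign. They are opposite halves if the signs are opposite.

## III. The algorithm and assumptions

### A. Riemannian diffusion adaptation

Let $[c_{\ell k}]$ be a symmetric doubly stochastic matrix, and fix $\alpha\in(0,1)$. This range contains all combination step sizes allowed in [1]. The algorithm is

$$\phi_{k,t}=\exp_{w_{k,t-1}}\big(-\mu\widehat{\nabla J}(w_{k,t-1})\big),\qquad w_{k,t}=\exp_{\phi_{k,t}}\big(\alpha g_k(\phi_t)\big),\tag{6}$$

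where $g_k(\phi)=\sum_\ell c_{\ell k}\log_{\phi_k}\phi_\ell$. We write the combination step as $w_t=\Psi(\phi_t)$. If a link has several minimizing geodesics, both ends use the same one, selected by any measurable rule. A configuration with $g=0$ is an *equilibrium*. An iteration in which adaptation moves every agent by at most $\delta$ is a *$\delta$-step*, and a sequence of $\delta$-steps is a *$\delta$-orbit*.

Minimizing geodesics form a compact set. Hence any sequence of trajectories, for finitely many agents and iterations, has a subsequence converging to a trajectory with some resolution of ties. Our deterministic arguments cover every such resolution.

### B. Modeling conditions

**Assumption 1 (Data and loss).** The samples are independent across agents and time, and distributed as $x=R\,\Sigma^{1/2}v$. Here $v$ is uniform on the unit sphere, $R>0$ is independent of $v$, and $\Sigma$ has eigenvalues $1\ge\lambda_1>\dots>\lambda_n>0$. The loss is one of the following:

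- PCA: $Q=-\frac12\|U^Tx\|^2$. We set $m=2$ and $\psi\equiv1$.
- Robust PCA [1]: $Q=-\varrho(\|U^Tx\|)$, where $\varrho(r)=r$ for $r\ge r_0>0$ and $\varrho(r)=(r^2+r_0^2)/(2r_0)$ otherwise. We set $m=1$ and $\psi(r)=1/\max\{r,r_0\}$.

The variable $S=R^m$ satisfies $\mathbb ES^2<\infty$.

Each iteration uses one sample per agent, so that

$$\widehat{\nabla J}(U)=-\psi(\|U^Tx\|)\,(I-UU^T)xx^TU.\tag{7}$$

This matrix has rank at most one. Every adaptation step therefore follows a circle.

**Lemma 1.** *Under Assumption 1, $\|\widehat{\nabla J}\|\le S$, and $J$ has an $L$-Lipschitz derivative along all unit-speed geodesics for some $L$. Its critical points are the spans of $p$ eigenvectors of $\Sigma$.*

*Proof.* See Appendix A.

The smoothness and noise assumptions of [1] thus hold, and all agents share one cost. Our lower bounds use the following networks.

**Assumption 2 (Ring networks).** Link $j$ joins agents $j$ and $j+1$ modulo $K$. Its weight is $\omega_j=1/3$ for odd $j$ and $\omega_j=\epsilon$ for even $j$. Self-weights complete the rows. We consider two cases:

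- the *alternating ring*, with $K$ even and $0<\epsilon<1/6$;
- the *uniform ring*, with $K$ odd and $\epsilon=1/3$, which are the Metropolis weights.

**Assumption 3 (Polynomial tails).** The variable $S$ has a density $f$ that is positive on $(0,\infty)$. For some $\beta>2$, the function $s^{1+\beta}f(s)$ is bounded above and away from zero on $[1,\infty)$.

As in [1], the Fréchet variance is $V_F(w)=\min_y\sum_kd^2(w_k,y)$, and the consensus bias is $P(w)=\sum_{k,\ell}c_{\ell k}d^2(w_k,w_\ell)$. We measure performance by

$$\mathsf V_T=\frac1{KT}\sum_{t<T}\mathbb EV_F(w_t),\qquad \mathsf G_T=\frac1{KT}\sum_{t<T}\sum_k\mathbb E\|\nabla J(w_{k,t})\|^2.\tag{8}$$

The time-averaged mean square deviation from the optimum is at least $\mathsf V_T$. The time-averaged excess risk is at least $\mathsf G_T/(2L)$. Our lower bounds therefore apply to these measures too.

Constants $c,C>0$ never depend on $\mu$, $T$ or the initialization. They may depend on all other parameters, except that $c_0,c_1,c_2,C_1$ do not depend on $K$. The phrase "small $\mu$" allows dependence on $K$.

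## IV. Network agreement

### A. The combination step on the whole manifold

We begin with two inequalities that need no confinement. On a ring, let $d_j$ be the length of link $j$, and let $a_j=\alpha\omega_j$.

**Lemma 2.** *On every network,*

$$P(\Psi(\phi))\le P(\phi)-4\alpha(1-\alpha)\|g(\phi)\|^2.\tag{9}$$

*Under Assumption 2, the link lengths after a combination step satisfy*

$$d_j^+\le(1-2a_j)d_j+a_{j-1}d_{j-1}+a_{j+1}d_{j+1}.\tag{10}$$

*Consequently, neither the total length $\sum_jd_j$ nor $\Lambda=\max_j\omega_jd_j/\epsilon$ increases under $\Psi$.*

*Proof.* See Appendix B.

The first inequality yields the benchmarks for our lower bounds.

**Theorem 1.** *Let Assumption 1 hold. Suppose that (a) the network is a tree, or (b) the network is connected, $S$ is bounded, and the agents start at a common point. Then, for small $\mu$,*

$$\limsup_{T\to\infty}\mathsf V_T\le C\mu^2,\qquad\limsup_{T\to\infty}\mathsf G_T\le C\mu.$$

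*Without cooperation, $\limsup_T\mathsf G_T\le\frac L2\mu\,\mathbb ES^2$.*

*Proof.* See Appendix C.

### B. Twisted states

Consider a ring whose links are shorter than $\pi/2$. For frames $U_j$ of the agents, define

$$\chi(w)=\operatorname{sign}\prod_j\det(U_j^TU_{j+1}).\tag{11}$$

Each frame occurs twice, so $\chi$ does not depend on their choice. No factor vanishes, so $\chi$ is locally constant. It equals $+1$ when the agents coincide. By (4), it equals $-1$ when they go once around a circle.

Set $\Lambda_1=\pi/(2+\epsilon)$ on the alternating ring and $\Lambda_1=(1-\alpha/6)\pi/2$ on the uniform ring. In both cases $1<\Lambda_1<\pi/2$. Since $d_j\le\Lambda$, we can define the compact set

$$\mathcal W=\Big\{w:\ \Lambda(w)\le\Lambda_1,\ \sum_jd_j\le4,\ \chi(w)=-1\Big\}.\tag{12}$$

Let $\mathcal Z$ consist of the configurations that go once around a circle with $\omega_jd_j$ constant. These are equilibria with $\Lambda\le2\pi/K$, so they lie in the interior of $\mathcal W$ for $K\ge7$. Let $\mathcal Z_\rho$ be the set obtained from $\mathcal Z$ by moving each agent by at most $\rho$.

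**Lemma 3.** *Under Assumption 2 with $K\ge7$, we have $\Psi(\mathcal W)\subset\mathcal W$. For every $\rho>0$ there are $N_2$ and $\delta>0$ such that each $\delta$-orbit starting in $\mathcal W$ lies in $\mathcal Z_\rho$ at all times $t\ge N_2$.*

*Proof.* See Appendix D.

### C. Effect of a single outlier

Small noise cannot release a twisted ring. The next lemma shows that one arbitrarily long step usually cannot release it either.

**Lemma 4.** *Under Assumption 2 with $K$ sufficiently large, there are $N_1\ge1$ and $\rho,\delta>0$ with the following property. Let $w_0\in\mathcal Z_\rho$. At time $1$, let one agent take an adaptation step of arbitrary length $s$ along a circle. Let all other adaptation steps through time $N_1$ have length at most $\delta$. On the uniform ring, assume also that $|\cos s|\ge4/K$. Then $w_{N_1}\in\mathcal W$.*

*Proof.* See Appendix E.

This lemma separates the two rings. If an outlier lands near the antipode on the uniform ring, the two neighbors can pull it in opposite directions with equal force. On the alternating ring the heavy link always wins, so a release takes two outliers.

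## V. Steady-state analyses

### A. Entering the twisted states

For $\delta\in(0,1)$, call a sample *large* if $\mu S>\delta$. An iteration without large samples is a $\delta$-step. With $\sigma_0=4/\lambda_n$, define

$$q=\Pr(\mu S>\delta),\qquad q_*=\Pr(\sigma_0\le\mu S\le2\sigma_0).$$

Under Assumption 3, both are of order $\mu^\beta$.

**Lemma 5.** *Let Assumption 1 hold, and let $\mu$ be small.*

*(a) For each $r>0$ there are $\eta,c>0$ with the following property. If $\gamma$ is a circle, $|s|\le\pi/2$, and an agent is within $\eta$ of $\gamma(0)$, then with probability at least $cq_*$ it draws a large sample and adapts to within $r$ of $\gamma(s)$.*

*(b) Under Assumption 3, the length $s$ of an adaptation step from any point satisfies $\Pr(|\cos s|\le r)\le C_1\mu^\beta r$ for $r\le1/2$.*

*Proof.* See Appendix F.

Let $\mathcal A_\eta$ be the open set of configurations in which all agents are at distance less than $\eta$ from some common point. From now on, Assumptions 1 and 2 are in force, together with Assumption 3 on the uniform ring.

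**Lemma 6.** *Let $K\ge7$, let $\eta$ and $\delta$ be small, and then let $\mu$ be small. Given the past and $w_t\in\mathcal A_\eta$, with probability at least $2\nu_{\rm in}$ a large sample arrives at time $t+1$ and $w_{t+1}\in\mathcal W$. Here $\nu_{\rm in}=cq_*^2$ on the alternating ring, and $\nu_{\rm in}=c_1K\mu^{1+\beta}$ on the uniform ring.*

*Proof.* See Appendix G.

On the uniform ring, the extra factor $\mu$ is the width of the gap between the cut loci of an agent's two neighbors.

### B. Balancing entries and exits

Write $F_T(\mathcal B)=\frac1T\sum_{t<T}\Pr(w_t\in\mathcal B)$. We first relate these frequencies to the errors.

**Lemma 7.** *Let $\mathsf E_T$ be either $\mathsf V_T$ or $\mathsf G_T$. For large $K$, small $\rho$, any $\eta>0$ and $\mu\le1$,*

$$\mathsf E_T\ge c_0F_T(\mathcal Z_\rho),\qquad 1-F_T(\mathcal A_\eta)\le C(\mathsf E_T+\mu+1/T).$$

*Moreover, $\mathcal A_\eta\cap\mathcal Z_\rho=\emptyset$ if $\eta^2<c_0$.*

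*Proof.* See Appendix H.

Fix a large $K$. Choose $N_1$ and $\rho$ as in Lemmas 4 and 7, and then $N_2$ as in Lemma 3. Take $\eta$ and $\delta$ small enough for Lemmas 3, 4, 6 and 7, and set $N=N_1+N_2$.

**Lemma 8.** *For small $\mu$, every initialization and every $T$,*

$$\nu_{\rm in}F_T(\mathcal A_\eta)\le\frac1T+\nu_{\rm out}F_T(\mathcal Z_\rho).\tag{13}$$

*Here $\nu_{\rm out}=(KNq)^2$ on the alternating ring, and $\nu_{\rm out}=(KNq)^2+4C_1\mu^\beta$ on the uniform ring.*

*Proof.* See Appendix I.

### C. An error floor on alternating rings

On the alternating ring, two outliers suffice to enter and two are needed to leave. Their rarity cancels in (13).

**Theorem 2.** *Let Assumption 1 hold, and consider an alternating ring with $K$ sufficiently large. Let $\mu$ range over a set accumulating at zero, along which*

$$\liminf_{\mu\to0}\frac{\Pr(\sigma_0\le\mu S\le2\sigma_0)}{\Pr(\mu S>\delta)}>0\quad\text{for every }\delta\in(0,1).\tag{14}$$

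*Then there are $c,C>0$ such that, for all small $\mu$ in this set and every initialization,*

$$\min\{\mathsf V_T,\mathsf G_T\}\ge c\qquad\text{for all }T\ge Cq_*^{-2}.$$

*Under Assumption 3, condition (14) holds without restricting the step sizes.*

*Proof.* See Appendix J.

Both errors are bounded because $\mathcal M$ is compact, so this is the worst possible order. It occurs even if all agents start at the optimum. Deleting any one link restores the bounds of Theorem 1, although it cannot increase the algebraic connectivity.

### D. Linear slowdown on uniform rings

On the uniform ring, the tail index cancels again and leaves the factor $K\mu$.

**Theorem 3.** *Let Assumptions 1 and 3 hold. There is $c_2>0$, independent of $K$, such that on every sufficiently large uniform ring, for small $\mu$ and every initialization,*

$$\min\{\mathsf V_T,\mathsf G_T\}\ge c_2K\mu\qquad\text{for all }T\ge\mu^{-1-\beta}.\tag{15}$$

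*The order in $\mu$ is exact for the disagreement: $\limsup_T\mathsf V_T\le C\mu$, where $C$ may depend on $K$.*

*Proof.* See Appendices J and K.

An isolated agent has squared gradient error at most $\frac L2\mu\,\mathbb ES^2$ by Theorem 1. Cooperation over the ring therefore multiplies this error by at least a constant times $K$.

## VI. Example applications

### A. Student data

Let $x$ be multivariate Student with scatter matrix $\Sigma$ and $\nu>2m$ degrees of freedom. The density of $R$ is proportional to $r^{n-1}(1+r^2/\nu)^{-(n+\nu)/2}$, so Assumption 3 holds with $\beta=\nu/m$. For large $\nu$, the gradient noise has any prescribed finite number of moments. Nevertheless, the steady-state disagreement is $O(\mu^2)$ on a path, $\Theta(\mu)$ on a large uniform ring, and $\Theta(1)$ on a large alternating ring.

### B. Arbitrarily light tails

**Corollary 1.** *Let $H:[1,\infty)\to(0,1]$ be nonincreasing. There is a law of $S$ with $\mathbb ES^2<\infty$ and $\Pr(S>s)\le H(s)$ for $s\ge1$, for which the floor of Theorem 2 holds along a sequence $\mu_j\to0$.*

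*Proof.* Set $p_1=1$ and $p_j=\frac12\min\{p_{j-1},H(j!),(j!)^{-3}\}$ for $j\ge2$. Let $S=j!$ with probability $p_j$ for $j\ge2$, and put the remaining mass at $1$. Then $\mathbb ES^2<\infty$ and $\Pr(S\ge j!)\le2p_j\le H(j!)$, which gives the tail bound. For $\mu_j=\sigma_0/j!$ we have $q_*\ge p_j$. Once $j>\sigma_0/\delta$, we also have $q\le2p_j$. Hence (14) holds. ∎

In particular, a sub-Gaussian noise assumption cannot replace confinement. By Theorem 1(b), boundedness together with a common start can.

## VII. Conclusion

For PCA and robust PCA with elliptical data, confinement is essential to the $O(\mu^2)$ agreement bound of [1]. Without it, polynomial tails raise the disagreement to order $\mu$ on large odd uniform rings, and to a constant on large alternating rings. These are steady-state effects. Under Assumption 3 our lower bounds begin at times of order $\mu^{-1-\beta}$ and $\mu^{-2\beta}$, and in Corollary 1 they can begin much later. The constants are not explicit. We do not determine the steady-state error on rings for Gaussian data, or for $1/6\le\epsilon<1/3$.

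## Appendix A. Proof of Lemma 1

The norm bound follows from (7) and $\|x\|\le R$. For PCA, $J$ is quadratic in $U$. For robust PCA, $y\mapsto\varrho(\|y\|)$ has a bounded Lipschitz gradient, and $\mathbb E\|x\|^2<\infty$. In both cases, $J$ is the restriction of a function of $U$ with Lipschitz gradient. The unit-speed frames (2) have bounded first and second derivatives, which proves smoothness.

Put $y=U^Tx$. Reflection symmetry of $v$ gives $\mathbb E[x\mid y]=\Sigma U(U^T\Sigma U)^{-1}y$. Hence

$$\nabla J(U)=-(I-UU^T)\Sigma U\,(U^T\Sigma U)^{-1}\,\mathbb E[\psi(\|y\|)yy^T].$$

The last two factors are invertible. The gradient therefore vanishes exactly on the invariant subspaces of $\Sigma$. ∎

## Appendix B. Proof of Lemma 2

Let $w=\Psi(\phi)$. Passing through the midpoint of a link and applying (3) at both ends gives

$$d(w_k,w_\ell)\le\big\|\alpha g_k-\tfrac12\log_{\phi_k}\phi_\ell\big\|+\big\|\alpha g_\ell-\tfrac12\log_{\phi_\ell}\phi_k\big\|.\tag{16}$$

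Square, use $(a+b)^2\le2a^2+2b^2$, and sum with the weights:

$$P(w)\le4\sum_{k,\ell}c_{\ell k}\big\|\alpha g_k-\tfrac12\log_{\phi_k}\phi_\ell\big\|^2=P(\phi)-4\alpha(1-\alpha)\|g\|^2.$$

On a ring we have $a_j<1/2$. For link $j$, the first term of (16) is at most $(\frac12-a_j)d_j+a_{j-1}d_{j-1}$, and the second is at most $(\frac12-a_j)d_j+a_{j+1}d_{j+1}$. This proves (10). Summing (10) shows that the total length does not increase. Multiplying it by $\omega_j$ bounds $\omega_jd_j^+$ by a convex combination of the values $\omega_id_i$. ∎

## Appendix C. Proof of Theorem 1

Put $\Gamma_t=(\sum_kS_{k,t}^2)^{1/2}$. The triangle inequality gives

$$\sqrt{P(\phi_t)}\le\sqrt{P(w_{t-1})}+2\mu\Gamma_t.\tag{17}$$

Whenever $\|g\|^2\ge cP$ at $\phi_t$, inequality (9) gives a fixed $\vartheta<1$ with

$$\sqrt{P(w_t)}\le\vartheta\sqrt{P(\phi_t)}.\tag{18}$$

On a tree, this condition holds everywhere. Choose a root. The weighted length $c_{\ell k}d(\phi_k,\phi_\ell)$ of the link from $k$ to its parent is at most $\|g_k\|$ plus the weighted lengths of the links to its children. By induction it is at most $\sum_i\|g_i\|$, so $P\le C\|g\|^2$. Minkowski's inequality, (17) and (18) now give $\limsup_t\mathbb EP(\phi_t)\le C\mu^2$.

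On any connected network, the condition holds when $P$ is small. Indeed, take normal coordinates $y_k$ centered at agent $1$. Then $P\le C\|y\|^2$ and $g_k=\sum_\ell c_{\ell k}(y_\ell-y_k)+O(\|y\|^2)$. The linear part is injective on $\{y_1=0\}$. In case (b), induction with (17) and (18) thus gives $P(\phi_t)\le C\mu^2$ at all times. In both cases, $V_F\le CP$ proves the bound on $\mathsf V_T$.

By smoothness, $\langle\nabla J(\phi_k),\log_{\phi_k}\phi_\ell\rangle\le J(\phi_\ell)-J(\phi_k)+\frac L2d^2(\phi_k,\phi_\ell)$. Summing with the weights gives $\sum_k\langle\nabla J(\phi_k),g_k\rangle\le\frac L2P$. Since $\|g\|^2\le P$, the combination step increases $\sum_kJ$ by at most $LP(\phi_t)$. Adaptation changes the cost of agent $k$ by at most $-\mu\|\nabla J(w_{k,t-1})\|^2+\frac L2\mu^2\mathbb ES^2$ in conditional expectation. Telescoping yields

$$\limsup_T\mathsf G_T\le\frac L2\mu\,\mathbb ES^2+\frac L{K\mu}\limsup_t\mathbb EP(\phi_t).$$

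Without cooperation, the last term is absent. ∎

## Appendix D. Proof of Lemma 3

Lemma 2 also holds with any step size in $[0,\alpha]$. These step sizes connect $w\in\mathcal W$ to $\Psi(w)$ through configurations with $\Lambda\le\Lambda_1$. Hence $\chi$ is preserved, and $\Psi(\mathcal W)\subset\mathcal W$.

At a ring equilibrium, the two weighted logarithms at each agent are opposite. So either all agents coincide, or the links join into a closed geodesic with $\omega_jd_j$ constant. Since $4<\sqrt2\pi$, the equilibria in $\mathcal W$ are exactly $\mathcal Z$.

The function $P$ has a constant value $P^*$ on $\mathcal Z$. By (9) and invariance, every minimizer of $P$ on $\mathcal W$ is an equilibrium. Thus $P^*$ is the minimum, attained only on $\mathcal Z$. For each $\tau>0$, $\|g\|$ is bounded away from zero on the compact set $\mathcal W\cap\{P\ge P^*+\tau\}$. By (9), the unperturbed orbits from $\mathcal W$ therefore approach $\mathcal Z$ uniformly.

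Reduce $\rho$ so that $\mathcal Z_\rho\subset\mathcal W$. Choose $N_2$ so that these orbits lie in $\mathcal Z_{\rho/2}$ from time $N_2$ on. The map $\Psi$ is uniformly continuous near $\mathcal W$. For small $\delta$, a $\delta$-orbit thus stays within $\rho/2$ of the unperturbed orbit for $2N_2$ steps. It lies in $\mathcal Z_\rho$ at times $N_2,\dots,2N_2$. Restarting at time $N_2$ and repeating proves the claim. ∎

## Appendix E. Proof of Lemma 4

The endpoint of the long step depends only on $s$ modulo $\pi$. For fixed $K$, compactness reduces the lemma to showing that $w_{N_1}$ is interior to $\mathcal W$ when $\rho=\delta=0$. We first treat the limit $K\to\infty$.

*Step 1: The infinite chain.* Index the agents by $\mathbb Z$. Place agent $0$ at $\gamma(s)$ and all others at $\gamma(0)$. By symmetry, take $0\le s\le\pi/2$. The trajectory stays on $\gamma$. Let $a_H=\alpha/3$ and $a_L=\alpha\epsilon$. We claim that, after one combination step, the positions have real coordinates $y_j$ in an interval of length less than $\pi/2$.

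If both links at agent $0$ use the same arc, the nonzero coordinates are $a_Hs$, $(1-a_H-a_L)s$ and $a_Ls$. The claim follows.

Otherwise $s=\pi/2$ and the links use opposite halves. We allow this case only for alternating weights. Orient $\gamma$ so that the heavy link uses $[0,\pi/2]$. Modulo $\pi$, the nonzero coordinates are

$$a_H\tfrac\pi2,\qquad(1-a_H+a_L)\tfrac\pi2,\qquad-a_L\tfrac\pi2.$$

They span an interval of length $(1-a_H+2a_L)\pi/2$. This is less than $\pi/2$ because $\epsilon<1/6$.

From then on, $\Psi$ takes ordinary convex combinations of the $y_j$. The differences $e_j=y_{j+1}-y_j$ satisfy (10) with equality. This is the forward equation of the walk on $\mathbb Z$ that moves from $j$ to each of $j\pm1$ with probability $a_j$. The walk is irreducible and aperiodic. It is also recurrent, being a time-changed simple random walk.

Orey's theorem [18] states that, for such a chain, the time-$t$ laws from any two starting states have $\ell^1$ distance tending to zero. After the first step, $e$ is a combination of three differences of adjacent point masses, with coefficients at most $\pi/2$ in modulus. Hence there is an $N_1$, independent of $s$, such that $\sum_j|e_j|<\epsilon$ at time $N_1$.

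*Step 2: Large finite rings.* Start at $z\in\mathcal Z$, and let agent $0$ take the long step. Through time $N_1$, only agents with $|k|\le N_1$ move. The piece $|k|\le N_1+1$ of the ring starts within $2\pi(N_1+1)/K$ of $z_0$.

As $K\to\infty$, every limit of the trajectory of this piece is one of those in Step 1. On the uniform ring, this uses $|\cos s|\ge4/K>\tan(\pi/K)$. The two determinants (5) then have the same sign, and the orientation rule excludes opposite halves.

For all large $K$, the piece therefore has length less than $\epsilon$ at time $N_1$. The whole ring has length less than $\pi+\epsilon<4$, and $\Lambda\le\max\{2\pi/K,1/3\}<\Lambda_1$. The old and new pieces have the same endpoints and lie in the ball of radius $1/2$ about $z_0$. Moving the agents inside this ball deforms one piece into the other with links shorter than $\pi/2$. Thus $\chi=-1$, and $w_{N_1}$ is interior to $\mathcal W$. ∎

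## Appendix F. Proof of Lemma 5

Put $z=\Sigma^{1/2}v$, so that $\lambda_n\le\|z\|^2\le1$.

(a) Condition on $\sigma=\mu S\in[\sigma_0,2\sigma_0]$. On the set $\|U^Tz\|\ge\sqrt{\lambda_n}/2$, and for small $\mu$, the adaptation vector is

$$\sigma\,\|U^Tz\|^{m-2}(I-UU^T)zz^TU.\tag{19}$$

Let $U$ and $\gamma$ be as in (4). Take $z$ parallel to $u\cos\varphi\pm u'\sin\varphi$, with $0\le\varphi\le\pi/4$. The step then follows $\gamma$ with signed length $\pm\sigma\|z\|^m\sin\varphi\cos^{m-1}\varphi$. Its modulus varies continuously from $0$ to at least $\sigma_0\lambda_n/2=2$. So some $v$ hits $\gamma(s)$ exactly.

The endpoint of (19) is uniformly continuous in $(U,v,\sigma)$. A spherical cap of fixed radius around this $v$ therefore works for all starting points within a fixed distance $\eta$ of $\gamma(0)$.

(b) Condition on $v$, and discard the case of a zero step. The step length is $s=\mu S\|(I-UU^T)z\|\,\|U^Tz\|$ for PCA. It is $s=\mu S\|(I-UU^T)z\|\min\{1,S\|U^Tz\|/r_0\}$ for robust PCA. In both cases $s\le\mu S$, and $S\,ds/dS\ge s$ almost everywhere. At $s\ge1$, the density of $s$ is thus at most

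$$Sf(S)/s\le C\mu^\beta s^{-1-\beta}.$$

The set $\{s\ge0:|\cos s|\le r\}$ lies in $[1,\infty)$. It consists of intervals of length at most $\pi r$ centered at $(j+\frac12)\pi$. Summing over $j\ge0$ proves the claim. ∎

## Appendix G. Proof of Lemma 6

*Alternating ring.* Let $\gamma$ be a circle through the common point in the definition of $\mathcal A_\eta$, and set $\theta=\pi/(2+3\epsilon)$. Place agent $1$ at $\gamma(\theta)$, agent $2$ at $\gamma(-\theta)$, and all others at $\gamma(0)$. The three nonzero links have lengths $\theta$, $3\epsilon\theta$ and $\theta$, and they go once around $\gamma$. Since $\Lambda=\theta<\Lambda_1$, this configuration is interior to $\mathcal W$.

By homogeneity of $\mathcal M$, a neighborhood of it with radius independent of $\gamma$ lies in $\mathcal W$. By Lemma 5(a) and independence, $\phi_{t+1}$ falls in this neighborhood, with two large samples, with probability at least $cq_*^2$. Lemma 3 then gives $w_{t+1}\in\mathcal W$.

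*Uniform ring.* Fix an agent $k$ with frame $U$. The direction $v$ of its sample determines the circle (4) along which it moves, and $S$ determines the step length $s$. Let $b_\pm$ be the values in (5) for $\phi_{k\pm1,t+1}$. Consider the event that no other sample at time $t+1$ is large and

$$s\ \text{ lies strictly between }\ \tfrac\pi2+\arctan b_-\ \text{ and }\ \tfrac\pi2+\arctan b_+.\tag{20}$$

On this event, the two determinants (5) have opposite signs.

Let $\eta,\delta\to0$. In every limit, agent $k$ is at the antipode of all the others, and its links use opposite halves by the orientation rule. The combination step leaves it in place and moves its neighbors to $\gamma(\pm\alpha\pi/6)$. The resulting ring goes once around $\gamma$ and has $\Lambda=(1-\alpha/3)\pi/2<\Lambda_1$. It is interior to $\mathcal W$. So, for small $\eta$ and $\delta$, the event implies $w_{t+1}\in\mathcal W$.

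We now bound its probability, using constants independent of $K$. With probability at least $c$, both $\|U^Tz\|$ and $\|(I-UU^T)z\|$ are at least $c$. Condition on such a direction. For small $\mu$, the step length on the range $[1,2]$ equals $\mu hS$ with $c\le h\le1$. Its density there is at least $c\mu^\beta$. The interval (20) lies in $[1,2]$ and has length at least $|b_+-b_-|/2$.

It remains to separate $b_+$ from $b_-$. The quantity $b$ in (5) is a smooth function near $U$, with differential $\xi\mapsto u'^T\xi\bar u$ at $U$. If agent $k+1$ draws a sample $x$ with $\|x\|\le1$, then (7) gives

$$b_+-b(w_{k+1,t})=\mu\big[\psi(\|U^Tx\|)(u'^Tx)(u^Tx)+O(\eta+\mu)\big].$$

The law of $x$ has a positive density. By compactness in $(U,u,u')$, the bracket exceeds some $c>0$ with probability at least $c$, and it is below $-c$ with probability at least $c$. Whatever the value of $b_-$, one of these two events gives $|b_+-b_-|\ge c\mu$.

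For small $\mu$, this sample is not large, and with probability at least $1/2$ neither are those of the remaining $K-2$ agents. The event for agent $k$ thus has probability at least $2c_1\mu^{1+\beta}$. On it, $k$ is the only agent with a large sample, so the $K$ events are disjoint. ∎

## Appendix H. Proof of Lemma 7

As $K\to\infty$, averages over the agents of $z\in\mathcal Z$ converge to averages over the corresponding circle. The convergence is uniform for equicontinuous families of functions. The circle averages of $d^2(\cdot,y)$ and $\|\nabla J\|^2$ are positive, the latter because there are finitely many critical points. By compactness they are bounded below, uniformly over circles and $y$.

For large $K$ and small $\rho$, both $V_F/K$ and $\frac1K\sum_k\|\nabla J(w_k)\|^2$ are therefore at least $c_0$ on $\mathcal Z_\rho$. This gives the first inequality. It also gives the disjointness, since $V_F/K<\eta^2$ on $\mathcal A_\eta$.

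Outside $\mathcal A_\eta$ we have $V_F\ge\eta^2$, which proves the second inequality for $\mathsf V_T$.

For $\mathsf G_T$, we first show that an equilibrium whose agents are all critical points must be a consensus. Otherwise it is a nonconstant closed geodesic. The largest principal angle of link $j$ is then positive and proportional to $1/\omega_j$. By Lemma 1, it must equal $\pi/2$ for every $j$. This is impossible on the alternating ring. On the uniform ring, it would give $K\pi/2\in\pi\mathbb Z$, although $K$ is odd.

Compactness now gives $c>0$ such that, for every $w\notin\mathcal A_\eta$, every $\phi$ and every resolution of ties,

$$\|g(\phi)\|^2+\sum_k\|\nabla J(w_k)\|^2+\sum_kd^2(w_k,\phi_k)\ge c.$$

Apply this to $(w_t,\phi_{t+1})$, take expectations, and average over $t<T$. The last term contributes $O(\mu^2)$. Since $P$ is Lipschitz, (9) gives

$$4\alpha(1-\alpha)\|g(\phi_{t+1})\|^2\le P(w_t)-P(w_{t+1})+C\mu\Gamma_{t+1}.$$

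The first term thus contributes $O(\mu+1/T)$. ∎

## Appendix I. Proof of Lemma 8

Let $I_t$ be the event that $w_t\in\mathcal A_\eta$, a large sample arrives at time $t+1$, $w_{t+1}\in\mathcal W$, and no large sample arrives at times $t+2,\dots,t+N$. Since $q\to0$, Lemma 6 gives $\Pr(I_t)\ge\nu_{\rm in}\Pr(w_t\in\mathcal A_\eta)$ for small $\mu$.

Let $D_t$ be the event that $w_t\in\mathcal Z_\rho$ and one of the following occurs:

- at least two large samples arrive at times $t+1,\dots,t+N$;
- the ring is uniform, and some adaptation step at time $t+1$ has $|\cos s|<4/K$.

A union bound and Lemma 5(b) give $\Pr(D_t)\le\nu_{\rm out}\Pr(w_t\in\mathcal Z_\rho)$.

Call a time *settled* if, at least $N_2$ iterations earlier, the network was in $\mathcal W$ and no large sample has arrived since. At settled times the network is in $\mathcal Z_\rho$, by Lemma 3. If $I_t$ occurs, then $t+N$ is settled. Suppose that $i$ is settled, a large sample arrives at time $i+1$, and $D_i$ fails. Then that sample is the only large one through time $i+N$, and $i+N$ is settled by Lemma 4.

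Thus, after $I_t$ and up to the next occurrence of some $D_i$, every large sample finds the network in $\mathcal Z_\rho$. This set is disjoint from $\mathcal A_\eta$. Between any two events $I_t$ and $I_{t'}$, some $D_i$ with $t<i<t'$ must therefore occur. Hence

$$\sum_{t<T}\mathbf 1_{I_t}\le1+\sum_{t<T}\mathbf 1_{D_t}.$$

Taking expectations proves (13). ∎

## Appendix J. Proof of Theorem 2 and of (15)

Let $T\ge4/\nu_{\rm in}$, and let $\mathsf E_T$ be either error. If $F_T(\mathcal A_\eta)<1/2$, Lemma 7 gives $\mathsf E_T\ge c$ for small $\mu$, because $1/T\le\nu_{\rm in}/4\to0$. Otherwise (13) gives $F_T(\mathcal Z_\rho)\ge\nu_{\rm in}/(4\nu_{\rm out})$. In either case,

$$\mathsf E_T\ge\min\Big\{c,\ \frac{c_0\nu_{\rm in}}{4\nu_{\rm out}}\Big\}.$$

On the alternating ring, $\nu_{\rm in}/\nu_{\rm out}$ is a constant times $(q_*/q)^2$. It is bounded below by (14). Under Assumption 3, both $q_*$ and $q$ are of order $\mu^\beta$, so (14) holds. This proves Theorem 2.

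On the uniform ring, $\nu_{\rm out}\le5C_1\mu^\beta$ for small $\mu$. The minimum is then at least $c_2K\mu$, with $c_2=c_0c_1/(20C_1)$. For $K\ge4/c_1$, the condition $T\ge\mu^{-1-\beta}$ implies $T\ge4/\nu_{\rm in}$. This proves (15). ∎

## Appendix K. Proof of the upper bound in Theorem 3

In this appendix, constants may depend on $K$. We first choose a small margin $\tau<1$, then the numbers of steps, and finally a new, sufficiently small $\delta$.

*Step 1: Levels.* Every equilibrium lies on a closed geodesic, and each of its links has principal angles $n_i\pi/K$. Since $K$ is odd, $0\le n_i<K/2$. So $P$ takes finitely many values $0=P_0<P_1<\cdots$ at equilibria. Take $4\tau$ smaller than all gaps between them. Define the *level* of $w$ as the number of indices $i$ with $P(w)>P_i+\tau$.

By compactness, $\|g\|$ is bounded away from zero outside any neighborhood of the equilibria. Adaptation in a $\delta$-step changes $P$ by at most $C\delta$. For small $\delta$, (9) has two consequences. First, a $\delta$-step never raises the level, because $P$ decreases near each threshold $P_i+\tau$. Second, every $\delta$-orbit enters a prescribed neighborhood of the equilibria within a bounded number of steps.

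*Step 2: Reaching level zero.* Consider an equilibrium with value $P_i$ and $n_1\ge1$. By (2), its agents lie in a flat torus on which each moving column of the frame rotates in its own plane. In each plane, the signed link angles obey (10) with equality as long as they are below $\pi/2$ in modulus.

Rotate the first column of one agent by $\pi/2$. Its two link angles in that plane become $n_1\pi/K-\pi/2\in(-\pi/2,0)$. The recursion averages the angles, so they all converge to $(n_1-1)\pi/K$. The level thus falls below $i$ within a bounded number of steps. By continuity and Lemma 5(a), this happens with probability at least $c\mu^\beta$ from a neighborhood of the equilibrium.

Together with Step 1, this gives a fixed block length such that, from any positive level, a block lowers the level with probability at least $c\mu^\beta$. A block raises the level with probability at most $C\mu^\beta$, since this needs a large sample. Each change of level therefore takes $O(\mu^{-\beta})$ iterations on average, and is downward with probability bounded away from zero. There are finitely many levels. Hence the expected time to reach level zero is $O(\mu^{-\beta})$ from every state.

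*Step 3: Disagreement at level zero.* Let $M_t=\sqrt{P(w_t)}$ if $w_t$ has level zero, and $M_t=0$ otherwise. For small $\tau$, (17) and (18) give

$$M_t\le\vartheta M_{t-1}+2\mu\Gamma_t+\mathbf 1\{\text{a large sample arrives at }t\}+\mathbf 1\{\text{level zero is entered at }t\}.$$

Every entry except the first follows an exit, and every exit needs a large sample. Summing gives

$$\frac1T\sum_{t<T}\mathbb EM_t\le C(\mu+1/T).\tag{21}$$

*Step 4: Leaving level zero.* Suppose that $w_t$ has level zero and only agent $k$ draws a large sample at time $t+1$. Let $s$ be its step length. Let $r_k$ be the tangent of the larger of the two distances from $w_{k,t}$ to $\phi_{k\pm1,t+1}$. We claim that if $|\cos s|>r_k$ and no further large sample arrives, the network returns to level zero within a fixed number $N'$ of steps.

To see this, let $\tau,\delta\to0$. By (5) and the orientation rule, both links use the same arc in every limit. As in Appendix E, the agents then take ordinary averages on a circle, so they converge uniformly to consensus. In particular, $P<P_1/2$ after a fixed number of steps. This remains true for small $\tau$ and $\delta$, and Step 1 then brings the orbit to level zero.

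Let $B_t$ be the event that $w_t$ has level zero, a large sample arrives at time $t+1$, and either a second one arrives by time $t+N'$ or $|\cos s|\le r_k$. When the neighbors' samples are not large,

$$r_k\le C(M_t+\mu S_{k-1,t+1}+\mu S_{k+1,t+1}),$$

and $r_k$ does not depend on the sample of agent $k$. Lemma 5(b) gives

$$\Pr(B_t)\le C\mu^\beta(\mathbb EM_t+\mu+\mu^\beta).\tag{22}$$

*Step 5: Conclusion.* Apart from an initial one, every excursion from level zero starts with a large sample. It lasts at most $N'$ steps unless $B_t$ occurs. In that case, Step 2 bounds its expected duration after time $t+N'$ by $C\mu^{-\beta}$. The expected time spent outside level zero before $T$ is thus at most

$$C\mu^{-\beta}+CT\mu^\beta+C\mu^{-\beta}\sum_{t<T}\Pr(B_t).$$

By (21) and (22), its limiting fraction is $O(\mu)$. At level zero we have $V_F\le CP\le CM_t$, and $V_F$ is bounded everywhere. Using (21) once more gives $\limsup_T\mathsf V_T\le C\mu$. ∎
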